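# A short convergence proof of the Gauss-Seidel penalty method for multi-leader-follower games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a multi-leader-follower (multi-L/F) game, several leaders compete while anticipating the response of a follower; see [5] for a survey. When the follower's problem is replaced by its optimality conditions, each leader faces a mathematical program with complementarity constraints (MPCC). Together, these programs form an equilibrium problem with equilibrium constraints (EPEC).

Hori and Fukushima [3, 4] proposed to penalize each leader's MPCC with the squared Fischer-Burmeister (FB) function and to solve the penalized problems in turn. The main theorem of [3] concerns convergent iterates that are local minimizers with penalized values bounded above. It states that the limit is a strong (S-) stationary equilibrium point, provided that the follower's problem is strongly convex and satisfies the linear independence constraint qualification (LICQ), and that each leader's MPCC satisfies the MPCC-LICQ and upper level strict complementarity (ULSC).

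The closest earlier work is that of Huang, Yang and Zhu [7], who analyzed the same penalty for a single MPCC. Related results hold for smoothing [2], regularization [12] and other penalties [6, 10]. The established proof of such results has three parts. One constructs approximate multipliers and proves that they converge. One derives a second-order necessary condition, which requires generalized derivatives if the penalty is not twice differentiable. Finally, one constructs directions along which this condition fails if a limiting multiplier has the wrong sign. The full texts of [4, 7] were not available to us. Our description rests on the abstract of [7] and on the detailed proof in [10], which draws on [7] and [12].

In this paper, we prove the theorem of [3], under its original assumptions, by a shorter route. We take the penalized residuals themselves as local coordinates. The multipliers then become partial derivatives of one $C^2$ function, so their convergence is just continuity. The signs of the biactive multipliers are found by moving along a level curve of the FB-function, which is an explicit hyperbola. The penalty is constant on this curve, so neither the FB-function nor its square is ever differentiated twice there. Beyond elementary calculus, we use only the inverse function theorem.

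The ingredients have precedents. Using active constraints as coordinates is the standard form of Bouza and Still [1]; see also [9]. Detecting a wrong sign through the curvature of a perturbed complementarity set goes back to Fukushima and Pang [2] and Scholtes [12]. The hyperbola is a relative of the zero set of the smoothed FB-function [8]. Our contribution is to combine these ideas so that the three parts above reduce to a chain rule and one calculation in a single variable.

## 2 Multi-L/F game and its reformulation

In this section, we fix the setting, which is that of [3].

There are $N$ leaders and one follower. Write $x=(x^\nu,x^{-\nu})$, where $x^\nu$ is the strategy of leader $\nu$ and $x^{-\nu}$ collects those of the rivals. Leader $\nu$ minimizes $\theta^\nu(x,y)$ subject to $g^\nu(x^\nu)\le0$ and $h^\nu(x^\nu)=0$, where $\theta^\nu,g^\nu,h^\nu$ are $C^2$. The follower's problem is

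$$\min_{y\in\Re^m}\ \gamma(x,y)\quad\text{s.t.}\quad u(x,y)\le0, \tag{1}$$

where $\gamma$ and $u=(u_1,\dots,u_p)$ are $C^3$. For each $x$, its objective function and feasible set are convex. With slack variables $z$ and multipliers $\lambda$, its Karush-Kuhn-Tucker conditions are

$$\psi(x,y,z,\lambda):=\begin{bmatrix}\nabla_y\gamma(x,y)+\nabla_yu(x,y)\lambda\\ u(x,y)+z\end{bmatrix}=0,\qquad 0\le z\perp\lambda\ge0. \tag{2}$$

Note that $\psi$ is $C^2$. In the variable $w=(x^\nu,y,z,\lambda)$, leader $\nu$ has the problem

$$\mathrm{PMPCC}^\nu(x^{-\nu}):\qquad \min_w\ \theta^\nu(x,y)\quad\text{s.t.}\quad g^\nu(x^\nu)\le0,\quad h^\nu(x^\nu)=0,\quad (2).$$

Let $w^*$ be a feasible point of this problem. Let $\mathcal A$ index the components of $g^\nu$ that vanish at $w^*$, and put

$$\mathcal I:=\{i\mid z_i^*=0<\lambda_i^*\},\quad \mathcal J:=\{i\mid z_i^*=0=\lambda_i^*\},\quad \mathcal K:=\{i\mid z_i^*>0=\lambda_i^*\}.$$

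In the following standard definitions (see [11, 12]), all gradients are taken with respect to $w$ and evaluated at $w^*$.

**Definition 1** The *MPCC-LICQ* holds at $w^*$ if the gradients of $g_i^\nu$ $(i\in\mathcal A)$, of all components of $h^\nu$ and $\psi$, of $z_i$ $(i\in\mathcal I\cup\mathcal J)$ and of $\lambda_i$ $(i\in\mathcal J\cup\mathcal K)$ are linearly independent.

**Definition 2** The point $w^*$ is *weakly stationary* if there are multipliers $\sigma\ge0$, $\tau,\eta,\alpha,\beta$ such that

$$\nabla\theta^\nu+\sum_{i\in\mathcal A}\sigma_i\nabla g_i^\nu+\nabla h^\nu\tau+\nabla\psi\,\eta=\sum_{i\in\mathcal I\cup\mathcal J}\alpha_i\nabla z_i+\sum_{i\in\mathcal J\cup\mathcal K}\beta_i\nabla\lambda_i. \tag{3}$$

It is *S-stationary* if they can be chosen with $\alpha_i,\beta_i\ge0$ for all $i\in\mathcal J$. The *ULSC* holds if they can be chosen with $\alpha_i\beta_i\ne0$ for all $i\in\mathcal J$.

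Under the MPCC-LICQ, the multipliers in (3) are unique.

**Definition 3** We call $(x^*,y^*,z^*,\lambda^*)$ an *S-stationary equilibrium point* if $(x^{\nu,*},y^*,z^*,\lambda^*)$ is S-stationary for $\mathrm{PMPCC}^\nu(x^{-\nu,*})$ for every $\nu$.

## 3 Method for multi-L/F games

In this section, we recall the method and then prove its convergence theorem.

### 3.1 Gauss-Seidel penalty method

The FB-function $\phi(a,b):=a+b-\sqrt{a^2+b^2}$ vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. With $[\,\cdot\,]_+$ denoting the componentwise positive part, define

$$R^\nu(w,x^{-\nu}):=\|[g^\nu(x^\nu)]_+\|^2+\|h^\nu(x^\nu)\|^2+\|\psi(x,y,z,\lambda)\|^2+\sum_{i=1}^p\phi(z_i,\lambda_i)^2$$

and $\bar\theta^\nu_\rho:=\theta^\nu+\frac\rho2R^\nu$. The algorithm of [3], run without its stopping tests, is as follows.

**Algorithm I: Gauss-Seidel Penalty Method**

Choose an initial point and positive parameters $\rho_k$. For $k=0,1,\dots$ and, within each $k$, for $\nu=1,\dots,N$:

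1. Put $x^{-\nu,(k)}:=(x^{1,(k+1)},\dots,x^{\nu-1,(k+1)},x^{\nu+1,(k)},\dots,x^{N,(k)})$.
2. Find a local minimizer $w^{\nu,(k+1)}$ of $\bar\theta^\nu_{\rho_k}(\,\cdot\,,x^{-\nu,(k)})$, and let $x^{\nu,(k+1)}$ be its first block.

### 3.2 Convergence

The assumptions on the iterates and on the follower are those of [3]:

**(A1)** We have $\rho_k\to\infty$. For each $\nu$, the iterates $w^{\nu,(k)}$ converge to a point $w^{\nu,*}=(x^{\nu,*},y^{\nu,*},z^{\nu,*},\lambda^{\nu,*})$, and the values $\bar\theta^\nu_{\rho_k}(w^{\nu,(k+1)},x^{-\nu,(k)})$ are bounded above. We write $x^*:=(x^{1,*},\dots,x^{N,*})$, so that $x^{-\nu,(k)}\to x^{-\nu,*}$.

**(A2)** The function $\gamma(x,\cdot)$ is strongly convex for each $x$. The LICQ holds for (1) with $x=x^*$ at the points $y^{\nu,*}$; that is, the gradients $\nabla_yu_i$ of the active constraints are linearly independent there.

The first two lemmas are routine. They are stated in [3], and we prove them for completeness.

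**Lemma 1** Under (A1), $w^{\nu,*}$ is feasible for $\mathrm{PMPCC}^\nu(x^{-\nu,*})$ for each $\nu$.

*Proof.* Along the iterates, $\theta^\nu$ converges and $\theta^\nu+\frac{\rho_k}2R^\nu$ is bounded above. Hence $R^\nu\to0$, and $R^\nu(w^{\nu,*},x^{-\nu,*})=0$ by continuity. ∎

**Lemma 2** Under (A1) and (A2), the triple $(y^{\nu,*},z^{\nu,*},\lambda^{\nu,*})$ does not depend on $\nu$.

*Proof.* Let $(y,z,\lambda)$ and $(y',z',\lambda')$ be two such triples. By Lemma 1, both satisfy (2) at $x^*$, which we omit from the notation.

If $\lambda_i>0$, then $u_i(y)=0$ while $u_i\le0$ on the segment $[y,y']$, so $\nabla u_i(y)^\top(y'-y)\le0$. Thus (2) gives $\nabla\gamma(y)^\top(y'-y)\ge0$, and likewise $\nabla\gamma(y')^\top(y-y')\ge0$. Adding these and using strong convexity, we get $y=y'$, and so $z=-u(y)=z'$.

Finally, $\nabla u(y)(\lambda-\lambda')=0$, and $\lambda-\lambda'$ is supported on the active constraints. The LICQ gives $\lambda=\lambda'$. ∎

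The next lemma contains the only second-order argument of the paper. Its bounds do not involve $\rho$.

**Lemma 3** Let $F$ be $C^2$ near $(a,b)\in\Re^2$, and let $(a,b)$ be a local minimizer of $F+\frac\rho2\phi^2$. Put $r:=\sqrt{a^2+b^2}$ and $(F_a,F_b):=\nabla F(a,b)$, and suppose that $\|\nabla^2F(a,b)\|\le L$ in the operator norm. Then

$$F_aF_b\ge0,\qquad \max\{F_a,F_b\}\ge-2Lr.$$

*Proof.* If $r=0$, then $F_a,F_b\ge0$, because $\phi$ vanishes on both nonnegative half-axes. Let $r>0$, and put

$$e:=\phi(a,b),\qquad A:=a-e=r-b,\qquad B:=b-e=r-a.$$

Then $A,B\in[0,2r]$. They are not both zero, since $a=b=r$ would force $r=0$. Using $r^2=a^2+b^2$, we also find

$$2AB=2(r-a)(r-b)=(a+b-r)^2=e^2.$$

Whenever $P,Q\ge0$ and $2PQ=e^2$, we have

$$(e+P)^2+(e+Q)^2=(e+P+Q)^2\quad\text{and}\quad P+Q\ge|e|,$$

and therefore $\phi(e+P,e+Q)=e$. So $\phi$ is constant on the curve $(e+tA,\ e+B/t)$, $t>0$, which passes through $(a,b)$ at $t=1$. It follows that $G(t):=F(e+tA,\ e+B/t)$ has a local minimum at $t=1$. Hence

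$$0=G'(1)=AF_a-BF_b,\qquad 0\le G''(1)\le2BF_b+L(A^2+B^2),$$

that is,

$$AF_a=BF_b\ge-\tfrac L2(A^2+B^2).$$

By symmetry, we may assume $A\ge B$, so that $A>0$. Then $F_aF_b=(B/A)F_b^2\ge0$ and $F_a\ge-LA\ge-2Lr$. ∎

We can now prove Theorem 1 of [3].

**Theorem 1** Let the iterates of Algorithm I satisfy (A1), and let (A2) hold. Suppose that, for each $\nu$, the MPCC-LICQ and the ULSC hold for $\mathrm{PMPCC}^\nu(x^{-\nu,*})$ at $w^{\nu,*}$. Then all leaders have the same limit $(y^*,z^*,\lambda^*)$ of the shared variables, and each $w^{\nu,*}$ is S-stationary for $\mathrm{PMPCC}^\nu(x^{-\nu,*})$. Thus $(x^*,y^*,z^*,\lambda^*)$ is an S-stationary equilibrium point of the multi-L/F game.

*Proof.* By Lemmas 1 and 2, only S-stationarity remains to be shown. Fix $\nu$ and drop it from the notation. Write $\xi$ for $x^{-\nu}$ and put $(w^k,\xi^k):=(w^{\nu,(k+1)},x^{-\nu,(k)})$, so that $(w^k,\xi^k)\to(w^*,\xi^*)$.

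*Step 1: Coordinates.* For $i\notin\mathcal J$, the function $\phi(z_i,\lambda_i)$ is smooth near $w^*$. Its gradient at $w^*$ is $\nabla z_i$ if $i\in\mathcal I$, and $\nabla\lambda_i$ if $i\in\mathcal K$. Consider the following functions of $(w,\xi)$:

- (a) $g_i$ for $i\in\mathcal A$;
- (b) the components of $h$ and $\psi$, and $\phi(z_i,\lambda_i)$ for $i\notin\mathcal J$;
- (c) $z_i$ and $\lambda_i$ for $i\in\mathcal J$.

They are $C^2$ near $(w^*,\xi^*)$ and vanish at that point. Their $w$-gradients there are exactly the linearly independent vectors of Definition 1. Complete these gradients to a basis by adding

- (d) suitable affine functions of $w$ that vanish at $w^*$.

Let $c=(c_j)$ be the vector of all functions (a)–(d). The map $(w,\xi)\mapsto(c(w,\xi),\xi)$ has a nonsingular block triangular Jacobian at $(w^*,\xi^*)$. By the inverse function theorem, it is a $C^2$ diffeomorphism from a neighborhood of $(w^*,\xi^*)$ onto a neighborhood of $(0,\xi^*)$. Hence there is a $C^2$ function $f$, independent of $k$, such that near $(w^*,\xi^*)$

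$$\theta(w,\xi)=f(c(w,\xi),\xi). \tag{4}$$

The constraints $g_i$ with $i\notin\mathcal A$ contribute nothing to the penalty near $w^*$, and the diffeomorphism leaves $\xi$ unchanged. So, for all large $k$, the point $s^k:=c(w^k,\xi^k)$ is a local minimizer of

$$s\mapsto f(s,\xi^k)+\frac{\rho_k}2\Bigg[\sum_{j\text{ of type (a)}}[s_j]_+^2+\sum_{j\text{ of type (b)}}s_j^2+\sum_{i\in\mathcal J}\phi(a_i,b_i)^2\Bigg], \tag{5}$$

where $a_i,b_i$ denote the two coordinates of $s$ that correspond to $z_i,\lambda_i$ in (c). Moreover, $s^k\to0$.

*Step 2: Multipliers.* Put

$$\mu_j:=\frac{\partial f}{\partial s_j}(0,\xi^*)=\lim_{k\to\infty}\frac{\partial f}{\partial s_j}(s^k,\xi^k).$$

The chain rule applied to (4) gives

$$\nabla_w\theta(w^*,\xi^*)=\sum_j\mu_j\nabla_wc_j(w^*,\xi^*). \tag{6}$$

Now vary a single coordinate $s_j$ in (5). For type (d), we get $\frac{\partial f}{\partial s_j}(s^k,\xi^k)=0$, so $\mu_j=0$. For type (a), we get $\frac{\partial f}{\partial s_j}(s^k,\xi^k)=-\rho_k[s_j^k]_+$, so $\mu_j\le0$. Therefore (6) is equation (3) with $\sigma\ge0$. For $i\in\mathcal J$, the multipliers $\alpha_i,\beta_i$ are the $\mu_j$ belonging to $a_i,b_i$.

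*Step 3: Signs.* Let $i\in\mathcal J$. Freeze every coordinate in (5) except $(a_i,b_i)$ at its value in $s^k$, and apply Lemma 3. Since $f$ is $C^2$ and $(s^k,\xi^k)\to(0,\xi^*)$, one constant $L$ serves for all large $k$, while $r\to0$. In the limit,

$$\alpha_i\beta_i\ge0,\qquad\max\{\alpha_i,\beta_i\}\ge0. \tag{7}$$

The multipliers are unique, so the ULSC gives $\alpha_i\beta_i\ne0$. By (7), $\alpha_i>0$ and $\beta_i>0$. Hence $w^*$ is S-stationary. ∎

**Remark** The ULSC enters only after (7). Thus (A1) and the MPCC-LICQ alone imply that each $w^{\nu,*}$ is M-stationary: for every $i\in\mathcal J$, either $\alpha_i\beta_i=0$ or both multipliers are positive. This parallels the known results for other schemes [6, 12].

## 4 Conclusion

In this paper, we gave a self-contained proof of the convergence theorem of [3] for the Gauss-Seidel penalty method, with no additional assumptions. One change of coordinates separates the penalty terms and absorbs the changing strategies of the rivals. One hyperbola then determines the signs of the biactive multipliers. As in [3], the iterates are assumed to be local minimizers and to converge. We did not treat iterates that merely satisfy second-order necessary conditions, which are considered for a single MPCC in [7].
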